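\documentclass[11pt]{amsart}
\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage[a4paper,margin=1in]{geometry}
\usepackage{enumitem}
\usepackage[hidelinks]{hyperref}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb R}
\newcommand{\T}{\mathbb T}
\newcommand{\Acal}{\mathcal A}
\newcommand{\Ccal}{\mathcal C}
\newcommand{\ee}{\mathrm e}
\newcommand{\ii}{\mathrm i}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\per}{per}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}

\title{Degree Bounds for Area Certificates of Small Polygons}
\author{Claude}
\date{Autonomous unpublished manuscript}

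\begin{document}

\begin{abstract}
Ayala Hoffmann and L\'opez Guti\'errez proved local area maximality of
small polygons \(Q_n\), for even \(6\le n\le64\), by an estimate that
amounts to a Lagrangian inequality of degree four on a small ball. We
study the cost of making such an inequality global.

A certificate for the area bound \(\Acal\le B\) writes \(B-\Acal\) as a
sum of products of diameter constraints, with polynomial multipliers
that need only be nonnegative on convex \(n\)-gons. We prove that the
least degree of a certificate for \(\Acal\le\pi/4\) has exact order
\(n\). In particular, the Lasserre hierarchy built from the diameter
and convexity inequalities needs at least \(cn\) levels to certify the
largest small \(n\)-gon.

If the small polygons are covered by \(M\) coordinate boxes, each with
its own certificate of degree \(d\) for \(\pi/4\), then
\(d\log(2M)\ge cn\). This is optimal up to a factor \(O(\log^2n)\) once
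\(d\) exceeds an absolute constant. Certificates of bounded degree for
\(\pi/4\) on a ball about a maximiser cannot have radius above
\(O(n^{-1/2})\). Our upper bounds use nonnegative multipliers, not sums
of squares, and our lower bounds concern formulations in which the
diameter graph is not prescribed.
\end{abstract}
\maketitle

\section{Prelude}

How complicated must an algebraic proof of the area bound for small
polygons be? A convex \(n\)-gon is small if its diameter is at most one.
Its area \(\Acal\) and the constraints \(g_{ij}=|x_i-x_j|^2-1\le0\) are
quadratic in the vertices, so one may hope to prove a bound for
\(\Acal\) by subtracting suitable multiples of the \(g_{ij}\).

The largest area \(A_n\) is less than \(\pi/4\). Reinhardt
\cite{reinhardt} determined it for odd \(n\), Graham \cite{graham} for
\(n=6\), and Audet, Hansen, Messine and Xiong \cite{octagon} for
\(n=8\). Foster and Szab\'o \cite{fosterszabo} identified the diameter
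graph of a maximiser for even \(n\ge6\), and a recent preprint of Trela
\cite{trela} proves uniqueness of the maximiser for even \(n\ge8\).
Henrion and Messine \cite{henrionmessine} built this diameter graph into
a quadratic program and applied Lasserre's hierarchy \cite{lasserre}.
They observed numerically that its second level solved every case they
tried.

Ayala Hoffmann and L\'opez Guti\'errez \cite{source} allow all distances
to vary. For even \(6\le n\le64\) they verify independent active
gradients, positive multipliers and a negative reduced spectrum at a
polygon \(Q_n\). They deduce quadratic area decrease within a radius
\(\rho_n\), where \(\rho_{64}\approx3\times10^{-9}\), and do not address
global maximality. Their estimate can be written as
\begin{equation}\label{eq:lagrange}
\Acal-\sum\lambda_{ij}\,g_{ij}\le B,\qquad\lambda_{ij}\ge0,
\end{equation}
with \(B=\Acal(Q_n)\) and quadratic polynomials \(\lambda_{ij}\)
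(Remark~\ref{rem:source}). By a theorem of Nie \cite{nie}, the same
three conditions, if they hold at all global optimisers of an
archimedean problem, make the Lasserre hierarchy exact at some finite
level. This suggests extending \eqref{eq:lagrange} to all convex
polygons, either by raising the degree moderately or by subdividing the
configuration space, as in interval branch and bound.

We show that neither extension is cheap. We admit products of
constraints, and we admit as a multiplier every polynomial that is
nonnegative on the convex polygons under consideration. Let
\(B_n(d,M)\) be the best area bound that can be certified with degree
\(d\) and \(M\) coordinate boxes. Theorem~\ref{thm:main} gives absolute
constants \(c,C>0\) and \(d_0\) such that, for \(n\ge4\) and
\(d\ge d_0\),
\[
\frac c{d^2}-\frac C{n^2}\ \le\ B_n(d,1)-\frac\pi4\ \le\
\frac C{d^2}-\frac1{2n^2}.
\]
Thus even the isodiametric bound \(\pi/4\) requires degree of order
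\(n\), and this order suffices for it. With subdivision,
\[
B_n(d,M)\ \ge\ \frac\pi4+\frac c{(d\log 2M)^2}-\frac C{n^2},
\]
and for \(\log M\le n^2\) the middle term is sharp up to a factor
\(O(\log^4n)\). At bounded degree, exponentially many boxes are
therefore needed to reach \(\pi/4\). The lower bounds survive the
introduction of denominators, with \(d\log d\) in place of \(d\). They
also localise: a certificate for \(\pi/4\) on the ball of radius \(\rho\)
about a maximiser has degree at least \(c\min\{n,\rho\sqrt n\}\).

The obstruction comes from sliding the vertices along a slightly
inflated circle. This produces loops of convex polygons whose weighted
mean area exceeds \(\pi/4\). Some pair must then be too long, but each
individual pair is too long only for a brief time. By Bernstein's
inequality, polynomials of low degree cannot follow the offending pair.
For the matching upper bound we integrate a Chebyshev kernel over pairs
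of points of the polygon. A regularity estimate for the covariogram
removes the logarithmic loss of the direct construction.

To our knowledge, no degree lower bound was known for this problem.
Markov type inequalities were used for such bounds by Stengle
\cite{stengle96} and by Baldi and Slot \cite{baldislot}, for fixed sets
and a vanishing positivity margin; see \cite{optimal} for recent worst
case results. Exhibiting a linear functional that is nonnegative on all
terms of low degree is the standard route, as in Grigoriev's work on the
knapsack problem \cite{grigoriev}. Our functional is integration against
a genuine measure on convex polygons, which is why the multipliers need
not be sums of squares. For lower bounds on branch and bound in integer
programming, see \cite{dey}.

Section~\ref{sec:def} defines certificates.
Sections~\ref{sec:criterion} and~\ref{sec:sliding} develop the
obstruction, and Section~\ref{sec:constant} treats constant multipliers.
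Section~\ref{sec:upper} constructs certificates, and
Section~\ref{sec:main} states and proves the main theorem.

\section{Small polygons and certificates}\label{sec:def}

Throughout, \(n\ge4\), \(d\ge2\) and \(n'=\lfloor n/2\rfloor+1\). The
letters \(c,C\) denote positive absolute constants that may change from
line to line, and \(O(\cdot)\) hides absolute constants. We identify
\(\R^2\) with \(\mathbb C\), put \(\T=\R/2\pi\mathbb Z\), and write
\(|P|\) for the area of a set \(P\).

\begin{definition}
Let \(\Ccal_n\) be the set of \(x\in(\R^2)^n\) such that
\[
\det(x_j-x_i,x_k-x_i)>0\qquad(i<j<k),
\]
\(x_1=0\), and \(x_{n'}\) lies on the positive vertical axis. These are
the strictly convex, positively oriented \(n\)-gons of any diameter, in
the gauge of \cite{source}. For a pair \(e=\{i,j\}\), put
\[
g_e(x)=|x_i-x_j|^2-1,\qquad
\Acal(x)=\frac12\sum_{i=1}^n\det(x_i,x_{i+1}).
\]
A polygon is small if all \(g_e\le0\), and \(A_n\) is the supremum of
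\(\Acal\) over the small polygons in \(\Ccal_n\). We write \(\dist(x,y)\)
for the distance in \(\R^{2n}\) from \(x\) to the orbit of \(y\) under
orientation preserving Euclidean motions.
\end{definition}

\begin{definition}
A \emph{combination of degree \(d\)} on \(X\subseteq\Ccal_n\) is a sum
\[
F=\sum_S\sigma_S\prod_{e\in S}(-g_e)
\]
over sets \(S\) of pairs, including the empty set, in which each
\(\sigma_S\) is a polynomial, nonnegative on \(X\), and each term has
degree at most \(d\).
\begin{enumerate}[label=\textup{(\roman*)}]
\item A \emph{certificate} for \(B\) on \(X\) is a combination on \(X\)
that equals \(B-\Acal\) there. It is \emph{Lagrangian} if only sets with
\(|S|\le1\) occur, so that it has the form \eqref{eq:lagrange}.
\item A \emph{refutation} for \(B\) on \(X\) is a combination on
\(X_B=\{x\in X:\Acal(x)>B\}\) that is negative at every point of
\(X_B\).
\end{enumerate}
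Either one proves \(\Acal\le B\) for the small polygons in \(X\).
\end{definition}

\begin{definition}
A \emph{box} is a product of \(2n\) closed intervals, possibly
unbounded. Let \(B_n(d,M)\) be the infimum of the numbers \(B\) for
which the small polygons in \(\Ccal_n\) can be covered by at most \(M\)
boxes \(R\), with a certificate of degree \(d\) for \(B\) on each
\(R\cap\Ccal_n\). Define \(B_n^*(d,M)\) in the same way with
refutations.
\end{definition}

\begin{remark}\label{rem:models}
Products of squares, convexity determinants and the linear inequalities
defining \(R\) are nonnegative on \(R\cap\Ccal_n\). Hence the
representations of Putinar, Schm\"udgen and Handelman are certificates,
and level \(r\) of the Lasserre hierarchy has degree \(2r\). Bounding
\(\Acal\), or a Lagrangian with constant nonnegative multipliers, by
interval arithmetic on \(R\) gives a certificate of degree two. A
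Positivstellensatz identity with a denominator \cite{stengle74},
\[
F_1\cdot(B-\Acal)=(B-\Acal)^{2l}+F_2,
\]
where \(F_1,F_2\) are combinations, gives the refutation
\(F_2+(\Acal-B)F_1\).
\end{remark}

\begin{remark}\label{rem:source}
The estimate of \cite[Theorem~7.1]{source} yields a Lagrangian
certificate of degree four on its ball \(\dist(x,Q_n)\le\rho_n\). We use
the notation of the proof of \cite[Theorem~4.8]{source}, with
\(r=\dist(x,Q_n)\) and sums over the active pairs. Without assuming that
\(x\) is feasible, that proof gives
\[
\Acal(x)-\Acal(Q_n)-\sum\lambda_eg_e\le-\frac\mu4r^2+K\lVert z\rVert^2,
\qquad
s_L\lVert z\rVert\le\Bigl(\sum g_e^2\Bigr)^{1/2}+6r^2.
\]
Since \(r\le s_L\mu/(48K)\) and \(K\ge\mu/4\), it follows that
\[
\Acal(x)-\sum\bigl(\lambda_e+2Ks_L^{-2}g_e\bigr)g_e
\le\Acal(Q_n)-\frac\mu8r^2.
\]
This is an augmented Lagrangian \cite{hestenes}. Its multipliers are
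nonnegative on the ball, because \(g_e\ge-3r\) and
\(\mu\le8s_L\lambda_L\) in every row of \cite[Table~2]{source}. This
remark is not used in the proofs below.
\end{remark}

The next lemma follows Hurwitz's proof of the isoperimetric inequality.

\begin{lemma}\label{lem:round}
Let \(y\) be a small convex polygon of area \(\pi/4-\varepsilon\), with
the centroid of its boundary at the origin. Then
\(\sum_j|y_{j+1}-y_j|^3\le24\varepsilon\), and
\(\bigl||z|-\frac12\bigr|\le C\sqrt\varepsilon\) at every boundary point
\(z\).
\end{lemma}

\begin{proof}
The perimeter \(L\) is at most \(\pi\), so Wirtinger's inequality gives
\(\oint|z|^2ds\le L^3/(4\pi^2)\le\pi/4\). With \(\nu\) the outer unit
normal,
\[
\oint|z-\tfrac12\nu|^2\,ds=\oint|z|^2\,ds-2\Acal(y)+\frac L4
\le2\varepsilon.
\]
Along a side of length \(l\), the tangential component of
\(z-\frac12\nu\) grows at unit speed, so the side contributes at least
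\(l^3/12\). This proves the first claim. For the second we may assume
\(\varepsilon\le\frac12\), so that \(L\ge1\). Then
\(\bigl||z|-\frac12\bigr|\le\sqrt{2\varepsilon}\) somewhere. Since
\(\bigl|\frac d{ds}|z|^2\bigr|\le2|z-\frac12\nu|\), the total variation
of \(|z|^2\) is \(O(\sqrt\varepsilon)\).
\end{proof}

\section{Short violations and a positivity criterion}
\label{sec:criterion}

We use Bernstein's inequality in \(L^1\) \cite[Ch.~X, \S3]{zygmund}: a
trigonometric polynomial \(T\) of degree at most \(D\) satisfies
\(\int_\T|T'|\le D\int_\T|T|\).

\begin{lemma}\label{lem:bernstein}
Let \(T\) be a real trigonometric polynomial of degree at most \(D\),
where \(D\ge1\). If every component of \(\{T<0\}\) is an arc of length
at most \(1/D\), then \(\int_\T T\ge0\).
\end{lemma}

\begin{proof}
Since \(T\) vanishes at both ends of a component \(I\), we have
\(\sup_I|T|\le\frac12\int_I|T'|\). Summing over the components gives
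\[
\int_{\{T<0\}}|T|\le\frac1{2D}\int_\T|T'|\le\frac12\int_\T|T|.\qedhere
\]
\end{proof}

\begin{definition}
A \emph{loop of degree \(q\)} is a map \(x:\T\to(\R^2)^n\) whose
coordinates are trigonometric polynomials of degree at most \(q\). It
has \emph{violation time} at most \(\ell\) if, for every pair \(e\),
each component of \(\{\tau:g_e(x(\tau))>0\}\) is an arc of length at
most \(\ell\).
\end{definition}

\begin{proposition}\label{prop:criterion}
Let \(X\subseteq\Ccal_n\) contain a loop of degree \(q\) and violation
time at most \(\ell\). Let \(W\ge0\) be a trigonometric polynomial of
degree at most \(p\), and suppose \((qd+p)\ell\le1\). Then every
combination \(F\) of degree \(d\) on \(X\) satisfies
\[
\int_\T F(x(\tau))\,W(\tau)\,d\tau\ge0.
\]
\end{proposition}

\begin{proof}
Along the loop, a term \(T=W\sigma_S\prod_{e\in S}(-g_e)\) is a
trigonometric polynomial of degree at most \(qd+p\). If \(T(\tau)<0\),
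then \(g_e(x(\tau))>0\) for some \(e\in S\). The component of
\(\{g_e>0\}\) containing \(\tau\) has length at most \(\ell\), and \(T\)
vanishes at its ends. It therefore contains the component of \(\{T<0\}\)
through \(\tau\). Apply Lemma~\ref{lem:bernstein} and sum over \(S\).
\end{proof}

\section{Sliding polygons and lower bounds}\label{sec:sliding}

Fix once and for all smooth functions \(\alpha,\beta:\R\to[0,1]\) such
that \(\beta\) has compact support in \((0,1)\), \(\beta=1\) on
\([\frac13,\frac23]\), \(|\beta'|\le4\), and \(\alpha\not\equiv0\) is
supported in \([\frac13,\frac23]\).

Take angles \(t_1<\dots<t_n<t_{n+1}=t_1+2\pi\), and a closed arc
\(J\subset\T\) of length \(\pi/4\) that contains neither \(t_1\) nor
\(t_{n'}\). Divide \(J\) into \(K\) equal arcs \(J_1,\dots,J_K\), and
let \(\alpha_k,\beta_k\) be the copies of \(\alpha,\beta\) rescaled from
\([0,1]\) to \(J_k\). Put
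\[
\Lambda=\sum_{j=1}^n(t_{j+1}-t_j)^3,\qquad
\delta=\frac\pi{128K},
\]
so that \(\delta|\beta_k'|\le\frac18\). For a word
\(\zeta\in\{-1,0,1\}^K\), define
\[
\vartheta_\zeta(t)=t+2\delta\sum_k\zeta_k\beta_k(t),\qquad
y^\zeta_j=\tfrac12\ee^{\ii\vartheta_\zeta(t_j)}.
\]
Here \(\frac34\le\vartheta_\zeta'\le\frac54\), and \(\vartheta_\zeta\)
maps each \(J_k\) onto itself. Thus \(y^\zeta\) is a small, strictly
convex polygon inscribed in a circle.

We now move the vertices on the arcs indexed by \(Z=\{k:\zeta_k=0\}\).
Choose a positive integer \(m\equiv3\pmod4\), a number \(0<\ell\le1\)
and phases \(\tau_k\), \(k\in Z\). Set
\[
E_m(u)=\sum_{l=0}^m\frac{(\ii u)^l}{l!},\qquad
\eta=\Bigl(\frac{\ell\delta}{16}\Bigr)^2,\qquad
s_k=\cos(\tau-\tau_k),
\]
and
\[
\gamma_\tau(t)=
\begin{cases}
\frac12\ee^{\ii t}\bigl(1+\eta(1-s_k^2)\alpha_k(t)\bigr)
E_m\bigl(\delta s_k\beta_k(t)\bigr),&t\in J_k,\ k\in Z,\\[2pt]
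\frac12\ee^{\ii\vartheta_\zeta(t)},&\text{otherwise}.
\end{cases}
\]
The \emph{sliding loop} is \(x_j(\tau)=\gamma_\tau(t_j)\). It has degree
\(m+2\). The vertices \(1\) and \(n'\) are the same in all these
polygons, so one fixed Euclidean motion puts them all in our gauge. We
apply this motion tacitly when regarding them as points of \(\Ccal_n\).

\begin{lemma}\label{lem:sliding}
There are absolute constants \(K_0\) and \(0<\ell_0\le\frac18\) such
that the following hold for \(K\ge K_0\) and \(\ell\le\ell_0\).
\begin{enumerate}[label=\textup{(\roman*)}]
\item Every \(x(\tau)\) is strictly convex and positively oriented.
\item For every \(\tau\),
\[
\Acal(x(\tau))\ge\frac\pi4+\frac1K\sum_{k\in Z}
\Bigl(c\eta(1-s_k^2)-(\delta s_k)^{m+1}\Bigr)-C\Lambda.
\]
\item The violation time is at most \(\ell\).
\item If \(t_j\in J_k\) with \(k\in Z\), and \(v=\delta\beta_k(t_j)\),
then \(|x_j(\tau)-\frac12\ee^{\ii(t_j+s_kv)}|\le\delta v\). For all
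other \(j\), \(x_j(\tau)=y_j^\zeta\).
\end{enumerate}
\end{lemma}

\begin{proof}
Since \(\ii^{m+1}=1\), differentiation gives
\[
\ee^{-\ii u}E_m(u)=1-H(u),\qquad
H(u)=\frac1{m!}\int_0^uw^m\ee^{-\ii w}\,dw.
\]
For real \(|u|\le1\) we have \(|H|\le u^{m+1}/24\) and
\(\re H\ge|H|/2\), whence \(|E_m|\le1\). Thus
\(E_m(u)=\ee^{\ii u+\omega(u)}\), where \(\omega=\log(1-H)\) satisfies
\begin{equation}\label{eq:omega}
\re\omega\le0,\qquad|\omega|\le u^{m+1},\qquad
|\omega'|\le|u|^3,\qquad|\omega''|\le u^2.
\end{equation}
The distance in (iv) is at most \(\frac12(\eta\alpha_k(t_j)+v^4)\).
Since \(\alpha\le\beta\) and \(\eta\le\delta^2\), this proves (iv).

Write \(\gamma_\tau=\frac12\ee^{\varrho+\ii\vartheta}\). On \(J_k\) with
\(k\in Z\), putting \(u=\delta s_k\beta_k(t)\), we have
\[
\varrho=\log\bigl(1+\eta(1-s_k^2)\alpha_k\bigr)+\re\omega(u),\qquad
\vartheta=t+u+\im\omega(u).
\]
Elsewhere \(\varrho=0\) and \(\vartheta=\vartheta_\zeta\). By
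\eqref{eq:omega}, the derivatives in \(t\) satisfy
\[
\tfrac34\le\vartheta'\le\tfrac54,\quad
\vartheta''=O(\delta^{-1}),\quad
\varrho'=O(\eta\delta^{-1}+\delta^3),\quad
\varrho''=O(\eta\delta^{-2}+\delta^2).
\]
So \(\gamma_\tau\) is a smooth polar graph, and \(\varrho\) and its
first two derivatives with respect to \(\vartheta\) are
\(O(\ell^2+\delta^2)\). For suitable \(K_0\) and \(\ell_0\) its
curvature lies in \([1,3]\), which proves (i).

The area enclosed by \(\gamma_\tau\) is
\[
\frac18\int\ee^{2\varrho}\vartheta'\,dt
\ge\frac\pi4+\frac14\int\varrho\,\vartheta'\,dt
\ge\frac\pi4+\frac1K\sum_{k\in Z}
\Bigl(c\eta(1-s_k^2)-(\delta s_k)^{m+1}\Bigr).
\]
The arc from \(x_j\) to \(x_{j+1}\) has length \(O(t_{j+1}-t_j)\) and
curvature at most \(3\). Its chord therefore cuts off area
\(O((t_{j+1}-t_j)^3)\), and (ii) follows.

For (iii), consider a pair \(\{i,j\}\) that is violated at some time.
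One of its vertices, say \(x_i\), then has modulus above \(\frac12\).
Hence \(\alpha_k(t_i)>0\), and so \(\beta_k(t_i)=1\), for some
\(k\in Z\). We may shift time so that \(\tau_k=0\). The vertices with
parameter in \(J\) lie in a sector of radius \(1\) and angle \(\pi/4\),
which has diameter \(1\). Thus \(t_j\notin J\), and
\(x_j=\frac12\ee^{\ii t_j}\) is at rest.

Let \(\phi\in(-\pi,\pi)\) be the angle from \(-x_j\) to \(x_i\). As a
function of \(s=\cos\tau\), it is a constant plus
\(\delta s+\im\omega(\delta s)\), so its derivative is at least
\(\delta/2\). With \(r=|x_i|\le\frac12(1+\eta\sin^2\tau)\),
\[
|x_i-x_j|^2=(r+\tfrac12)^2-2r\sin^2(\phi/2).
\]
If this exceeds \(1\), then \(r>\frac12\) and
\(\sin^2(\phi/2)<\frac54\eta\sin^2\tau\), so
\(|\phi|<4\sqrt\eta\,|\sin\tau|\). In particular there is no violation
at \(\tau=0\) or \(\tau=\pi\). Violations at two times
\(0<\tau'<\tau''<\pi\) give
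\[
\frac\delta2(\cos\tau'-\cos\tau'')
<4\sqrt\eta\,(\sin\tau'+\sin\tau''),
\]
that is, \(\tan\frac{\tau''-\tau'}2<8\sqrt\eta/\delta=\ell/2\). Hence
\(\tau''-\tau'<\ell\). The interval \((-\pi,0)\) is symmetric.
\end{proof}

\begin{proposition}\label{prop:lower}
If the absolute constant \(K_0\) is large enough, the following holds.
Let \(K\ge K_0\) and \(|Z|\ge K/4\), and let \(X\subseteq\Ccal_n\)
contain all sliding loops of the word \(\zeta\) with \(\ell\le\ell_0\).
If \(B\) has a certificate of degree \(d\) on \(X\), then
\[
B\ge\frac\pi4+\frac c{(Kd)^2}-C\Lambda.
\]
For a refutation of degree \(d\), the same bound holds with \(d\log d\)
in place of \(d\).
\end{proposition}

\begin{proof}
For a certificate, take \(m=3\), \(\ell=\ell_0/d\) and all
\(\tau_k=\pi/2\), so that \(s_k=\sin\tau\). Let \(W\) be the Jackson
kernel \((\sin\frac{d\tau}2/\sin\frac\tau2)^6\), normalised to have
integral one. Its degree is less than \(3d\). We have
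\(W\le Cd\min\{1,|d\tau|^{-6}\}\) on \([-\pi,\pi]\), and \(W\ge cd\) for
\(|\tau|\le1/d\). Therefore
\[
\int_\T s_k^4\,W\le Cd^{-4},\qquad\int_\T(1-s_k^2)\,W\ge c.
\]
Since \((5d+3d)\ell\le1\), Proposition~\ref{prop:criterion} applies to
\(B-\Acal\). With Lemma~\ref{lem:sliding}(ii) it gives
\[
B\ge\int_\T\Acal(x(\tau))\,W\,d\tau
\ge\frac\pi4+\frac{|Z|}K
\Bigl(\frac{c\delta^2}{d^2}-\frac{C\delta^4}{d^4}\Bigr)-C\Lambda.
\]
For large \(K_0\), the bracket is at least half its first term.

For a refutation, let \(m\) be the least integer with \(m\ge3+\log d\)
and \(m\equiv3\pmod4\), and take \(\ell=\ell_0/(md)\). Let the phases
alternate between \(0\) and \(\pi/2\) along \(Z\). Then
\(\sum_Z(1-s_k^2)\ge|Z|/3\) at all times. If \(\delta\le\ee^{-4}\), then
\[
\delta^{m+1}\le\delta^4\ee^{-4(m-3)}\le\frac{C\delta^4}{(md)^2}
\le C\delta^2\eta.
\]
For large \(K_0\), every polygon on the loop therefore has area at least
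\(B'=\frac\pi4+c(Kmd)^{-2}-C\Lambda\). If \(B<B'\), the loop lies in
\(X_B\), where the refutation is negative. As \((m+2)d\ell\le1\), this
contradicts Proposition~\ref{prop:criterion} with \(W=1\). Hence
\(B\ge B'\), and \(m\le C\log d\) completes the proof.
\end{proof}

\section{The case of constant multipliers}\label{sec:constant}

For the quadrilateral, the multipliers of
\cite[Proposition~5.1]{source} give a global certificate of degree two,
namely \(\Acal-\frac14g_{13}-\frac14g_{24}\le\frac12=A_4\). No larger
\(n\) has this property.

\begin{proposition}\label{prop:constant}
For \(n\ge5\), every certificate of degree two on \(\Ccal_n\) has
\(B\ge n\sqrt3/12>A_n\).
\end{proposition}

\begin{proof}
Such a certificate says that \(\Acal-\sum\lambda_eg_e\le B\) with
constants \(\lambda_e\ge0\). By invariance and continuity, this holds
for every limit of strictly convex, positively oriented \(n\)-gons. In
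particular, it holds for
\[
x_1=(a,0),\quad x_2=(0,b),\quad x_3=(-a,0),\quad x_4=\dots=x_n=0,
\]
where \(a=\sqrt{n/12}\) and \(b=\sqrt n/2\), and for all cyclic
relabellings of this polygon. For \(1\le p\le n/2\), the sum
\(\sum_i|x_{i+p}-x_i|^2\) is \(6a^2+2b^2=n\) if \(p=2\), and
\(4a^2+2b^2<n\) otherwise. So every \(g_e\) has nonpositive mean over
the relabellings, and averaging gives \(B\ge ab=n\sqrt3/12\). This
exceeds \(\pi/4\) for \(n\ge6\). For \(n=5\) it exceeds the area
\(A_5=0.657\ldots\) of the regular pentagon \cite{reinhardt}.
\end{proof}

\section{Construction of certificates}\label{sec:upper}

We write \(T_m\) for the Chebyshev polynomial of the first kind.

\subsection{One box}

For a planar convex body \(P\), put
\[
\Gamma(r)=\int_0^{2\pi}\bigl|P\cap(P+r\ee^{\ii\theta})\bigr|\,d\theta,
\qquad
\Psi(r)=\int_r^\infty s\,\Gamma(s)\,ds.
\]
The image of Lebesgue measure on \(P\times P\) under
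\((p,q)\mapsto|p-q|\) has density \(r\Gamma(r)\). Thus \(\Psi(r)\) is
the measure of the pairs at distance greater than \(r\).

\begin{lemma}\label{lem:covariogram}
If \(P\) has diameter at most \(2\), then \(\Gamma\) is nonincreasing,
and for \(r_0\ge1\) and \(0\le r\le r_0\),
\[
\Gamma(r)^{2/3}\le\Gamma(r_0)^{2/3}+C(r_0-r).
\]
\end{lemma}

\begin{proof}
The lines of direction \(\theta\) that meet \(P\) in a chord of length
at least \(r>0\) fill a strip, possibly empty. Let \(N=N(r,\theta)\) be
its width. Fubini's theorem gives
\(|P\cap(P+r\ee^{\ii\theta})|=\int_r^\infty N(s,\theta)\,ds\). Hence
\(\Gamma\) is Lipschitz and \(-\Gamma'(r)=\int N(r,\theta)\,d\theta\)
almost everywhere.

Suppose \(N>0\). Segments of length \(r\) in the two extreme chords span
a parallelogram \(\Pi\subseteq P\). After a rotation and possibly a
reflection, its sides are \(z=(r,0)\) and \(w=(b,N)\), with
\(r,b,N\in[0,2]\). For \(0\le\psi\le N/4\), write
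\(r\ee^{\ii\psi}=a_1z+a_2w\). Then
\[
0\le a_1=\cos\psi-\frac{b\sin\psi}N\le1-\frac{\psi^2}3,\qquad
0\le a_2=\frac{r\sin\psi}N\le\frac12,
\]
so
\[
|\Pi\cap(\Pi+r\ee^{\ii\psi})|=rN(1-a_1)(1-a_2)\ge rN\psi^2/6.
\]
Averaging over \(\psi\) shows that the uncentred Hardy--Littlewood
maximal function of \(\theta\mapsto|P\cap(P+r\ee^{\ii\theta})|\) is at
least \(rN(r,\theta)^3/288\). By the weak type \((1,1)\) inequality, the
set \(\{\theta:N>h\}\) has measure at most
\(\min\{2\pi,C\Gamma(r)/(rh^3)\}\). Integration in \(h\) yields
\[
-\Gamma'(r)\le Cr^{-1/3}\Gamma(r)^{1/3}.
\]
Thus \((\Gamma+\varepsilon)^{2/3}\) has derivative at least
\(-Cr^{-1/3}\) for every \(\varepsilon>0\). Integrate, let
\(\varepsilon\to0\), and use \(r_0^{2/3}-r^{2/3}\le r_0-r\).
\end{proof}

We need two further facts from convexity. First, for \(h>0\), the points
of \(P\) lying in some closed half plane that cuts area less than \(h\)
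from \(P\) form a set of area at most \(C|P|^{1/3}h^{2/3}\)
\cite{baranylarman}. Second, the mixed areas of planar convex bodies
satisfy \cite[\S7.4]{schneider}
\begin{multline}\label{eq:mixed}
\bigl(|P'|\,V(P,D)-V(P',P)V(P',D)\bigr)^2\\
\le\bigl(V(P',P)^2-|P'||P|\bigr)\bigl(V(P',D)^2-|P'||D|\bigr),
\end{multline}
where both factors on the right are nonnegative.

\begin{lemma}\label{lem:robust}
If \(P\) is a convex \(n\)-gon of diameter at most \(2\), and
\(1\le r\le2\), then
\[
|P|\le\frac{\pi r^2}4-\frac1{2n^2}+C\,\Psi(r)^{2/5}.
\]
In particular, \(A_n\le\pi/4-1/(2n^2)\).
\end{lemma}

\begin{proof}
We first find a compact convex set \(P'\subseteq P\), possibly empty, of
diameter at most \(r\), with
\(\varepsilon=|P|-|P'|\le C\Psi(r)^{2/5}\). If \(\Psi(r)=0\), take
\(P'=P\). Otherwise put \(h=\Psi(r)^{3/5}\). Delete from \(P\) the
points in half planes cutting off area less than \(h\), and the points
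\(p\) for which \(\{q\in P:|p-q|>r\}\) has area at least \(h\). The
deleted area is at most \(Ch^{2/3}+\Psi(r)/h\). If two remaining points
had \(|p-q|>r\), the half plane \(\{z:\langle z-q,q-p\rangle\ge0\}\)
would cut off area at least \(h\), all at distance greater than \(r\)
from \(p\). This is impossible, so we may take for \(P'\) the closed
convex hull of the remaining points.

Let \(D\) be a disc of diameter \(r\). The isodiametric inequality gives
\(\varepsilon'=|D|-|P'|\ge0\). Since
\(|P|=|D|-(\varepsilon+\varepsilon')+2\varepsilon\), it suffices to show
that \(\varepsilon+\varepsilon'\ge1/(2n^2)\). This is clear if
\(|P'|<\frac12\), so assume \(|P'|\ge\frac12\). We have
\(V(P',P)\le|P|\) and \(V(P',D)=r\per(P')/4\le|D|\). Hence
\eqref{eq:mixed} gives
\[
|P'|\,V(P,D)\le|P||D|+\sqrt{|P||D|\,\varepsilon\varepsilon'}.
\]
The isoperimetric inequality for \(n\)-gons,
\(\per(P)^2\ge4n\tan(\pi/n)|P|\), gives
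\(V(P,D)\ge(1+n^{-2})\sqrt{|P||D|}\). Therefore
\[
(1+n^{-2})|P'|\le\sqrt{|P||D|}+\sqrt{\varepsilon\varepsilon'}
\le|P'|+\varepsilon+\varepsilon'.\qedhere
\]
\end{proof}

\begin{proposition}\label{prop:onebox}
There is an absolute constant \(d_0\) such that, for \(d\ge d_0\), the
bound \(\frac\pi4-\frac1{2n^2}+\frac C{d^2}\) has a Lagrangian
certificate of degree \(d\) on \(\Ccal_n\).
\end{proposition}

\begin{proof}
Put \(m=\lfloor d/8\rfloor\) and
\[
f(r)=\frac{T_m(r)^2-1}{m^2(r^2-1)}.
\]
This is an even polynomial of degree \(2m-2\). It satisfies
\(0\le f\le\min\{1,m^{-2}(1-r^2)^{-1}\}\) on \([0,1)\), and \(f\ge1\) on
\([1,\infty)\). For \(x\in\Ccal_n\) with convex hull \(P\), define
\[
\Phi(x)=m^5\iint_{P\times P}f(|p-q|)^4\bigl(|p-q|^2-1\bigr)\,dp\,dq.
\]

Triangulate \(P\) from \(x_1\), and write \(p=\sum a_ix_i\) and
\(q=\sum b_jx_j\) in the barycentric coordinates of the triangles
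containing them. By convexity of the squared norm,
\(|p-q|^2-1\le\sum_{i\ne j}a_ib_jg_{ij}\). Hence
\(\Phi\le\sum_e\lambda_eg_e\), where
\[
\lambda_{ij}=m^5\iint_{P\times P}(a_ib_j+a_jb_i)\,f(|p-q|)^4\,dp\,dq
\ge0.
\]
In barycentric coordinates, the Jacobian on a pair of triangles is a
product of two quadratic determinants. So \(\lambda_{ij}\) is a
polynomial in \(x\) of degree at most \(8m-4\le d-2\). It remains to
prove
\begin{equation}\label{eq:phi}
\Acal-\Phi\le\frac\pi4-\frac1{2n^2}+\frac C{m^2}
\qquad\text{on }\Ccal_n.
\end{equation}

Suppose first that \(P\) has diameter greater than \(2\). Its images
under the homotheties of ratio \(\frac18\) centred at the ends of a
diameter are at distance at least \(\frac32\). The integrand of
\(\Phi\), including the factor \(m^5\), is at least \(-m^3\) everywhere.
For \(m\ge65\) we obtain
\[
\Phi\ge(8^{-4}m^5-m^3)\Acal^2\ge\Acal^2\ge\Acal-\tfrac14,
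\]
which implies \eqref{eq:phi}.

Now let the diameter be at most \(2\). Put \(r_0=1+L/m^2\), with
\(L\ge1\) to be chosen, and split
\[
\Phi=m^5\int_0^\infty f(r)^4(r^2-1)\,r\,\Gamma(r)\,dr
\]
at \(1\) and \(r_0\). By Lemma~\ref{lem:covariogram}, the part over
\([0,1]\) has absolute value at most
\begin{multline*}
Cm^5\int_0^1\min\{1,(m^2t)^{-4}\}\,t\,
\bigl(\Gamma(r_0)+t^{3/2}+L^{3/2}m^{-3}\bigr)\,dt\\
\le C_0\bigl(m\Gamma(r_0)+L^{3/2}m^{-2}\bigr),
\end{multline*}
where \(C_0\ge1\) does not depend on \(L\). The part over \([1,r_0]\) is
at least \(L^2m\Gamma(r_0)\), and the last part is at least
\(m^3\Psi(r_0)\). Taking \(L=\sqrt{C_0}\) gives
\(\Phi\ge m^3\Psi(r_0)-Cm^{-2}\). For large \(d_0\) we have \(r_0\le2\),
and Lemma~\ref{lem:robust} yields
\[
\Acal-\Phi\le\frac\pi4-\frac1{2n^2}+\frac C{m^2}
+C\Psi(r_0)^{2/5}-m^3\Psi(r_0).
\]
Since \(\sup_{t\ge0}(Ct^{2/5}-m^3t)=O(m^{-2})\), this proves
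\eqref{eq:phi}.
\end{proof}

\subsection{Many boxes}

Call \(X\subseteq\Ccal_n\) \emph{\(\kappa\)-narrow} if, for each pair
\(e\), either \(g_e\le0\) throughout \(X\) or \(|g_e|\le\kappa\)
throughout \(X\). On such a set we take each multiplier to be a
univariate polynomial in its own constraint, a device familiar from
effective versions of Putinar's theorem \cite{nieschweighofer}.

\begin{lemma}\label{lem:narrow}
On a \(\kappa\)-narrow set, the bound \(A_n+C\kappa(\log n)^2/d^2\) has
a Lagrangian certificate of degree \(d\).
\end{lemma}

\begin{proof}
Put \(G=\max\{0,\max_eg_e\}\). Scaling gives \(\Acal\le A_n+G\). If
\(d\le10\log n\), zero multipliers suffice, since \(G\le\kappa\).
Otherwise let \(m=\lfloor d/2\rfloor\), and define \(\varepsilon>0\) by
\(T_m(1+2\varepsilon/\kappa)=n^2+1\). The identity
\(T_m(\cosh t)=\cosh mt\) gives
\(\varepsilon\le C\kappa(\log n)^2/d^2\). Set
\[
\varphi(g)=\varepsilon n^{-2}\bigl(T_m(1+2g/\kappa)-1\bigr).
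\]
For \(g\ge-\kappa\), the polynomial \(\varphi(g)/g\) is nonnegative and
\(\varphi(g)\ge-2\varepsilon/n^2\). On \([0,\infty)\) the function
\(\varphi\) is convex and nonnegative, with \(\varphi(0)=0\) and
\(\varphi(\varepsilon)=\varepsilon\), so
\(\varphi(g)\ge g-\varepsilon\) there. Summing over the pairs with
\(|g_e|\le\kappa\) throughout \(X\), we get
\(\sum\varphi(g_e)\ge G-2\varepsilon\). Hence
\(\Acal-\sum\varphi(g_e)\le A_n+2\varepsilon\).
\end{proof}

\begin{lemma}\label{lem:cover}
There are absolute constants \(K_1,C_1\ge1\) such that, for every
integer \(K\) with \(K_1\le K\le n^2\), the small polygons in
\(\Ccal_n\) can be covered by at most \(n^{C_1K}\) boxes \(R\) with the
following property. Either \(\Acal\le\frac\pi4-\frac1{2n^2}\) on
\(R\cap\Ccal_n\), or \(R\cap\Ccal_n\) is \(CK^{-2}\)-narrow.
\end{lemma}

\begin{proof}
Put \(\mu=K^{-2}\), and fix a small \(y\in\Ccal_n\). Its vertices lie in
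\([-1,1]^2\). To \emph{pin} a cyclic interval \(I\) of labels means to
require that all \(x_i\), \(i\in I\), lie in the smallest axis parallel
rectangle with corners in \(\mu\mathbb Z^2\) that contains all \(y_i\),
\(i\in I\). Pinning a single label forces \(|x_i-y_i|<2\mu\). As \(y\)
varies, only \(n^{O(1)}\) different requirements of this kind occur. It
therefore suffices to define a suitable box \(R\) by \(O(K)\) pins.
Below, \(x\) ranges over \(R\cap\Ccal_n\).

By Lemma~\ref{lem:round}, there is an absolute \(\varepsilon_0>0\) such
that \(\Acal(y)>\pi/4-\varepsilon_0\) places the boundary of \(y\)
within \(\frac1{100}\) of a circle of radius \(\frac12\) centred inside
\(y\). If \(\Acal(y)\le\pi/4-\varepsilon_0\), cut the boundary into
\(4K\) equal arcs and pin the labels on each arc. Every vertex then
moves by \(O(1/K)\), so
\(\Acal(x)\le\Acal(y)+O(1/K)\le\frac\pi4-\frac1{2n^2}\) if \(K_1\) is
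large. From now on assume \(\Acal(y)>\pi/4-\varepsilon_0\).

For a unit vector \(u\), put \(h(u)=\max_i\langle y_i,u\rangle\), and
call \(z_i^u(x)=h(u)-\langle x_i,u\rangle\) the depth of \(x_i\). For
\(5\mu\le b\le\frac12\), the set \(I_b^u=\{i:z_i^u(y)\le b\}\) is a
nonempty proper cyclic interval. Pin its ends, the ends of its
complement, a vertex of least depth and a vertex of greatest depth. Then
\begin{equation}\label{eq:sandwich}
z_i^u(x)\le b+2\mu\quad(i\in I_b^u),\qquad
z_i^u(x)\ge b-2\mu\quad(i\notin I_b^u).
\end{equation}
Indeed, by convexity of \(x\), the labels satisfying the first
inequality form a cyclic interval. This interval contains the ends of
\(I_b^u\) and omits the deepest vertex of \(y\), so it contains
\(I_b^u\). The second inequality follows in the same way from the vertex
of least depth.

Next we show that \(O(1)\) further pins force
\begin{equation}\label{eq:top}
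z_i^u(x)\ge-C_2\mu\qquad\text{for all }i,
\end{equation}
with an absolute constant \(C_2>0\). Impose \eqref{eq:sandwich} with
\(b=5\mu\), which settles the labels outside \(I=I_{5\mu}^u\). Regard
\(u\) as pointing upwards. Since \(y\) is close to a disc, its vertices
in \(I\) lie on its upper boundary and run from right to left. Let
\(a,a'\) be the first and last of them, and \(w\) their horizontal
distance. Pin \(I\), so that \(|x_i-y_a|=O(w+\mu)\) for \(i\in I\). This
suffices if \(w\le20\mu\).

Otherwise, pin also two consecutive labels \(p,p+1\in I\) such that the
side \(y_py_{p+1}\) meets the vertical line midway between \(y_a\) and
\(y_{a'}\). The chords \(x_ax_{p+1}\) and \(x_px_{a'}\) run from right
to left, have horizontal length at least \(w/4\), and have ends of depth
\(O(\mu)\). Their lines therefore have slope \(O(\mu/w)\). Only the
vertices strictly between \(a\) and \(p+1\) lie above the first line,
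and only those strictly between \(p\) and \(a'\) lie above the second.
Thus each \(x_i\), \(i\in I\), lies on or below one of the two lines,
within distance \(O(w)\) of the chord. This proves \eqref{eq:top}.

Let \(R\) impose \eqref{eq:top}, and \eqref{eq:sandwich} with
\(b=(C_2+5)\mu\), for all \(2K\)-th roots of unity \(u\). Given \(x\)
and a pair \(\{i,j\}\), choose the root \(u\) closest in direction to
\(x_i-x_j\). Then
\[
(1-2\mu)|x_i-x_j|\le h(u)+h(-u)-z_i^u(x)-z_j^{-u}(x).
\]
As \(h(u)+h(-u)\le1\), \eqref{eq:top} gives \(g_{ij}\le C\mu\). Suppose
\(g_{ij}(x)>0\) for some \(x\). Then the same inequality gives
\(h(u)+h(-u)\ge1-C\mu\), and both depths are at most \((C_2+2)\mu\). By
\eqref{eq:sandwich}, \(i\in I_b^u\) and \(j\in I_b^{-u}\). Consequently
every \(x'\in R\cap\Ccal_n\) has
\[
|x_i'-x_j'|\ge h(u)+h(-u)-2(b+2\mu)\ge1-C\mu.
\]
Thus \(R\cap\Ccal_n\) is \(C\mu\)-narrow.
\end{proof}

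\section{The main theorem and its scope}\label{sec:main}

\begin{theorem}\label{thm:main}
There are absolute constants \(c,C>0\) and \(d_0\) such that the
following hold for all integers \(n\ge4\), \(d\ge2\) and \(M\ge1\).
\begin{enumerate}[label=\textup{(\roman*)},itemsep=0.5\baselineskip]
\item \emph{Lower bounds:}
\begin{align*}
B_n(d,M)&\ge\frac\pi4+\frac c{(d\log2M)^2}-\frac C{n^2},\\
B_n^*(d,M)&\ge\frac\pi4+\frac c{(d\log d\,\log2M)^2}-\frac C{n^2}.
\end{align*}

\item \emph{Upper bounds:} if \(d\ge d_0\) and \(\log M\le n^2\), then
\[
B_n(d,1)\le\frac\pi4+\frac C{d^2}-\frac1{2n^2},\qquad
B_n(d,M)\le\frac\pi4+\frac{C\log^4n}{(d\log2M)^2}-\frac1{2n^2}.
\]
Lagrangian certificates suffice for both bounds.

\item \emph{The isodiametric threshold:} the least degree of a
certificate for \(\pi/4\) on \(\Ccal_n\) lies between \(cn\) and \(Cn\).
Certifying \(A_n\), or any \(B\le\pi/4\), with \(M\) boxes and degree
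\(d\) requires \(d\log2M\ge cn\). Conversely, \(\pi/4\) can be so
certified if \(d\ge d_0\) and \(d\log2M\ge Cn\log^2n\).

\item \emph{Radius of a local certificate:} let \(y\in\Ccal_n\) be
small, with \(\Acal(y)\ge\frac n8\sin\frac{2\pi}n\). If some
\(B\le\pi/4\) has a certificate of degree \(d\) on
\(\{x\in\Ccal_n:\dist(x,y)\le\rho\}\), then
\[
d\ge c\min\{n,\rho\sqrt n\}.
\]
\end{enumerate}
\end{theorem}

The threshold in (iv) is the area of the regular \(n\)-gon inscribed in
a circle of diameter one. Thus (iv) applies to every global maximiser,
and by \cite[Table~3]{source} to the polygons \(Q_n\).

\begin{proof}[Proof of Theorem~\ref{thm:main}]
For (i), take equally spaced angles with
\(t_{n'}=-t_1=\pi\lfloor n/2\rfloor/n\in[2\pi/5,\pi/2]\), and take
\(J=[\pi/8,3\pi/8]\). Then \(\Lambda=8\pi^3/n^2\). The motion to our
gauge is a translation, so it preserves boxes. Put
\[
K=\max\{K_0,\lfloor8\log M\rfloor+1\}.
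\]
Given a cover by at most \(M\) boxes, some box \(R\) contains the small
polygon \(y^\xi\) for more than \(2^K\ee^{-K/8}\) words
\(\xi\in\{-1,1\}^K\). By Hoeffding's inequality, a Hamming ball of
radius \(K/4\) has at most \(2^K\ee^{-K/8}\) elements. So two of these
words, \(\xi\) and \(\xi'\), differ in more than \(K/4\) places. Put
\(\zeta=(\xi+\xi')/2\), so that \(|Z|\ge K/4\).

We claim that \(R\) contains every sliding loop of \(\zeta\) with
\(\ell\le\ell_0\). Let \(t_j\in J_k\) with \(k\in Z\), and put
\(v=\delta\beta_k(t_j)\). The rectangle to which \(R\) confines the
\(j\)-th vertex contains both points \(\frac12\ee^{\ii(t_j\pm2v)}\),
whose arguments lie in \(J\). On \(J\), both coordinates of
\(\frac12\ee^{\ii t}\) are monotone, with derivatives of absolute value
at least \(\frac12\sin\frac\pi8>\frac16\). The rectangle therefore
contains the disc of radius \(v/6\) about
\(\frac12\ee^{\ii(t_j+sv)}\) whenever \(|s|\le1\). Since
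\(\delta<\frac16\), it contains \(x_j(\tau)\) by
Lemma~\ref{lem:sliding}(iv). All other vertices agree with those of
\(y^\xi\), so the claim holds. Proposition~\ref{prop:lower} and
\(K\le C\log2M\) now give (i).

The first bound in (ii) is Proposition~\ref{prop:onebox}. For the
second, put \(K=\lfloor\log M/(C_1\log n)\rfloor\le n^2\). If
\(K<K_1\), then \(\log2M\le C\log n\), and the first bound suffices.
Otherwise apply Lemma~\ref{lem:cover}, and then Lemma~\ref{lem:narrow}
with \(\kappa=CK^{-2}\) and \(A_n\le\pi/4-1/(2n^2)\).

A certificate for \(B\) gives one for every larger bound, so (iii)
follows from (i) and (ii). In its last assertion, if \(\log M>n^2\), we
replace \(M\) by \(\lfloor\ee^{n^2}\rfloor\). This preserves the
hypothesis \(d\log2M\ge Cn\log^2n\) once \(d_0\) is large enough.

For (iv), we may assume that \(n\) is large and that
\(\rho\le\sqrt n\). Lemma~\ref{lem:round} applies with
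\(\varepsilon=O(n^{-2})\). Let \(t_j\) be the argument of \(y_j\) about
the centroid of the boundary, taken as origin. Then
\(|y_j-\frac12\ee^{\ii t_j}|=O(1/n)\). The boundary stays at distance at
least \(\frac14\) from the origin, so
\(t_{j+1}-t_j\le4|y_{j+1}-y_j|\) and \(\Lambda=O(n^{-2})\). Choose \(J\)
avoiding \(t_1\) and \(t_{n'}\), and take \(\zeta=0\). By
Lemma~\ref{lem:sliding}(iv), the sliding loops satisfy
\[
\dist(x(\tau),y)\le C_3\sqrt n\Bigl(\frac1n+\frac1K\Bigr)
\]
with an absolute constant \(C_3\). If \(\rho\sqrt n\le2C_3\), the
assertion is trivial. Otherwise the loops lie in the ball for
\[
K=\max\{K_0,\lceil2C_3\sqrt n/\rho\rceil\}\le C\sqrt n/\rho.
\]
Since \(B\le\pi/4\), Proposition~\ref{prop:lower} gives \(Kd\ge cn\),
and hence \(d\ge c\rho\sqrt n\).
\end{proof}

By Remark~\ref{rem:models}, level \(r\) of the Lasserre hierarchy for
the diameter and convexity inequalities overestimates \(A_n\) by at
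least \(c/r^2\) whenever \(r\le cn\). A branch and bound proof of
\(\Acal\le\pi/4\) that splits Cartesian coordinates, and closes its
boxes by certificates or refutations of a fixed degree, has
exponentially many leaves. Certificates of degree four, such as that of
Remark~\ref{rem:source}, cannot have radius above \(C/\sqrt n\) for
large \(n\), however their multipliers are chosen.

\begin{remark}
The theorem has three limitations. First, its constants are not
computed, so it gives no numerical information for \(n\le64\), in
contrast with Proposition~\ref{prop:constant}. Second, the lower bounds
do not cover arguments that discard small polygons on other grounds,
such as stationarity or the theorem of Foster and Szab\'o. In particular
they do not apply to the reduced programs of \cite{henrionmessine}.
Third, the upper bounds use polynomials that are nonnegative on convex
polygons but are not shown to have sum of squares representations. We do
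not know whether \(O(n)\) levels of the Lasserre hierarchy prove
\(\Acal\le\pi/4\), or whether the exact value \(A_n\) has a certificate
of degree \(O(n)\).
\end{remark}

\end{document}
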